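\documentclass[journal,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Nin}{\mathcal{N}^{in}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}
\title{What Exact Distributed Optimization Over Noisy Directed Graphs Must Reveal About the Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Noise-robust distributed optimization can reach the exact minimizer although every exchanged variable is perturbed. We ask whether noise, or any other device, can then hide the communication graph. We allow every algorithm on a fixed strongly connected digraph whose agents have independent private randomness and share at most a discrete secret key. The eavesdropper is computationally unbounded and records the broadcasts as sent. Call a member of a set of agents a \emph{gateway} if it has an in-neighbor outside the set. For generic smooth and strongly convex objectives known to the eavesdropper, every exact algorithm lets it name a gateway of every nonempty proper set, with probability one. Nothing more has to be revealed. With a finite key and known bounds on the weights and the noise variance, we give an exact algorithm for noisy row-stochastic networks whose broadcasts can be simulated, within any prescribed total variation distance, from the objectives and an arbitrary random choice of gateways. When the objectives are unknown and independent and the minimizer has no atoms, a weaker disclosure persists, which reduces the $(n-1)!$ directed rings on $n$ agents to fewer than $3^n$ candidates.
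\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{I}{n} distributed optimization, $n$ agents with local objectives $f_i:\R^d\to\R$ communicate with their neighbors to find
\begin{equation}\label{eq:problem}
\bx^*=\arg\min_{\bx\in\R^d}F(\bx),\qquad F:=\frac1n\sum_{i=1}^n f_i .
\end{equation}
On a directed graph, row-stochastic weights suffice if the agents also estimate the left Perron eigenvector of the weight matrix \cite{xirow}. A second line of work makes gradient tracking robust to persistent noise \cite{pu,wangbasar,vra}, in part so that noise can be injected for privacy without losing exactness \cite{wangnedic}. The R-Xi-row algorithm of Wang, Wang and Cao \cite{source} joins the two lines, and converges exactly even when the eigenvector estimate is noisy. That estimate does not involve the objectives, so the only secret that noise added to it could protect is the network. This raises a question about all exact algorithms: how much of the network can they hide?

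For the agents' data, a basic obstruction is known: exact average consensus cannot be differentially private \cite{nozari}. The same paper lists privacy of the network structure as future work. Existing proposals for the structure add noise \cite{katewa,he} or feedback \cite{li} to linear consensus dynamics, and \cite{he} asks how to combine topology protection with exact convergence when the weights are not doubly stochastic. These works study particular families of dynamics. To our knowledge, the limit that applies to all algorithms has not been determined.

The closest result in spirit comes from cryptography. Hinkelmann and Jakoby \cite{hj} showed that information-theoretic communication in an unknown network leaks topological information to participants, and that leaking routing tables is enough. Later work hides the graph under computational assumptions or on special graph classes \cite{mor,alm,ball}. In that literature the adversary is a set of participants and the links are private. Here, as in private consensus \cite{huang,nozari}, the agents broadcast and the adversary listens.

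Our answer is stated in terms of gateways, that is, members of a set of agents that have an in-neighbor outside the set. Throughout, the graph is fixed and strongly connected, and the objectives are smooth and strongly convex. The agents have independent private randomness and may share a discrete key. The eavesdropper is computationally unbounded and hears the broadcasts as sent, after any injected noise. The contributions are as follows.

1) \emph{Gateways must be revealed.} Suppose that the eavesdropper knows the objectives, as differential privacy permits. For every exact algorithm and generic objectives, it names a gateway of every nonempty proper set with probability one, by listening to that set alone (Theorem~\ref{thm:gateway}). In particular, it certifies an outgoing link of every agent. No restriction is placed on the noise, the message size, the update rule or the convergence rate.

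2) \emph{Nothing else has to be revealed.} Take any randomized rule for choosing gateways. In the noisy row-stochastic channel of \cite{source}, with a finite key and known bounds on the weights and the noise variance, we construct an exact algorithm that reveals only the chosen gateways about the network, up to an arbitrarily small total variation distance (Theorem~\ref{thm:alg}). Together with 1), this reduces the topology privacy of exact algorithms to a finite problem on any class of graphs. For example, on two-way $\lambda$-edge-connected graphs of unrestricted size, the threshold for $(\varepsilon,\delta)$ edge privacy with some finite $\varepsilon$ is exactly $\delta=2/(\lambda+1)$.

3) \emph{Disclosure persists with unknown objectives and in finite time.} A weaker gateway theorem holds when the objectives are unknown and independent and the minimizer has no atoms (Theorem~\ref{thm:unknown}). It exposes all but $O(n)$ of the $\log_2(n-1)!$ bits that describe a directed ring. For keyless algorithms and known objectives, two graphs with no common gateway of some set can be told apart with error $O(e_k^{d/(d+4)})$. Here $e_k$ is the mean-square optimization error at step $k$, and both errors are averaged over a family of instances. The exponent is optimal (Theorem~\ref{thm:rate}).

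Section~\ref{sec:problem} gives the model and Section~\ref{sec:alg} the algorithm. The theorems are proved in Section~\ref{sec:analysis} and applied in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} concludes.

\textit{Notation:} $\|\cdot\|$ is the Euclidean norm of a vector or the total mass of a measure. All spaces are standard Borel, all maps are Borel, and a kernel is a Markov kernel. Spaces of objectives carry the topology of locally uniform convergence. We write $f=(f_1,\dots,f_n)$ and abbreviate ``almost surely'' to a.s.

\section{Problem Statement}\label{sec:problem}
We first describe the admissible algorithms and the eavesdropper, and then look at what R-Xi-row discloses.

\subsection{Problem Formulation}
The agents form the set $\V=\{1,\dots,n\}$, with $n\ge3$. An arc $j\to i$ of the graph $G$ means that $i$ hears $j$. The set $\Nin_i$ consists of $i$ and its in-neighbors.

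\begin{assumption}[Network assumption]\label{ass:net}
$G$ is fixed in time and belongs to a publicly known class $\Cl$ of strongly connected digraphs on $\V$.
\end{assumption}

\begin{assumption}[Problem assumption]\label{ass:obj}
Every $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient, where $0<\mu\le L$.
\end{assumption}

At step $k=0,1,\dots$, agent $i$ broadcasts a message $m_{i,k}$ and holds an estimate $\bx_{i,k}$, which need not be broadcast. An \emph{algorithm} is any collection of maps
\begin{equation}\label{eq:model}
(m_{i,k},\bx_{i,k})=\phi_{i,k}(G,K,f_i,\xi_i,h_{i,k}),
\end{equation}
where $h_{i,k}=(m_{j,l}:j\in\Nin_i,\ l<k)$. The variable $K$ is a secret key shared by all agents. The variable $\xi_i$ collects all randomness at agent $i$ over all steps.

\begin{assumption}[Randomness assumption]\label{ass:rand}
$K,\xi_1,\dots,\xi_n$ are independent, their laws do not depend on $G$ or $f$, and $K$ takes at most countably many values.
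\end{assumption}

The model allows unlimited memory, real-valued messages and full knowledge of $G$ by the agents. Noise injected by agent $i$ and noise at its receiver are both parts of $\xi_i$, and may be arbitrarily correlated in time. R-Xi-row, with any choice of weights $W=W(G)$, is of the form \eqref{eq:model}.

An algorithm is \emph{exact} if $\bx_{i,k}\to\bx^*$ in probability for every $i$, every $G\in\Cl$ and every $f$ satisfying Assumption~\ref{ass:obj}.

The \emph{transcript} of $U\subseteq\V$ is $T^U=(m_{i,k}:i\in U,\ k\ge0)$, and $T:=T^{\V}$. The eavesdropper knows $\Cl$ and the algorithm and observes $T$, or only $T^U$ when we say so. It does not observe $K$ or the $\xi_i$.

\begin{definition}[Gateways]
An agent $i\in U$ is \emph{interior} to $U$ in $G$ if $\Nin_i\subseteq U$. Otherwise it is a \emph{gateway} of $U$ in $G$. A \emph{gateway map} $\gamma$ assigns a member $\gamma(U)\in U$ to every nonempty proper $U\subset\V$. It is \emph{valid} for $G$ if each $\gamma(U)$ is a gateway of $U$ in $G$. A \emph{gateway mechanism} is a family $(M_G)_{G\in\Cl}$, where $M_G$ is a distribution on the maps valid for $G$.
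\end{definition}

Valid maps exist by strong connectivity. A gateway map defines one ordering $\pi_s$ of $\V$ for each agent $s$:
\begin{equation}\label{eq:order}
\pi_s(1)=s,\quad
\pi_s(l)=\gamma\big(\V\setminus\{\pi_s(1),\dots,\pi_s(l-1)\}\big).
\end{equation}
A \emph{table} is a collection $\pi=(\pi_s)_{s\in\V}$ of orderings with $\pi_s(1)=s$. It is \emph{valid} for $G$ if, in each $\pi_s$, every agent other than $s$ is preceded by one of its in-neighbors. A valid map gives a valid table. In particular, $s\to\pi_s(2)$ is then an arc.

\subsection{Noise in the Eigenvector Estimate Does Not Hide the Graph}
Let $\mathbf r$ be the left Perron eigenvector of $W$, normalized to sum to one. In R-Xi-row, agent $i$ broadcasts an estimate $\mathbf y_{i,k}\in\R^n$. The proof of \cite[Lemma~3]{source} shows that, whatever the bound on the noise,
\[
\mathbf y_{i,k}/(\mathbf 1^\top\mathbf y_{i,k})\to\mathbf r\quad\text{a.s.}
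\]
Listening to a single agent therefore reveals $\mathbf r$. On a two-way graph with uniform weights, $r_j$ is proportional to $|\Nin_j|$, so this ranks all agents by degree.

This attack uses the form of the recursion, and it leaves open whether a different algorithm could do better. We will see that disclosure of the weights can be avoided, whereas disclosure of gateways cannot.

\section{The Proposed Algorithm: Gateway Relay}\label{sec:alg}
The algorithm runs on the aggregated channel of \cite{source}. The next assumption is needed only for this algorithm and plays no role in the disclosure theorems.

\begin{assumption}[Channel assumption]\label{ass:chan}
Agent $i$ receives $\sum_jW_{ij}m_{j,k}+e_{i,k}$. The matrix $W$ is row stochastic, with $W_{ij}\ge w>0$ for $j\in\Nin_i$ and $W_{ij}=0$ otherwise. The $e_{i,k}$ are independent of each other and of all other randomness, with mean zero and variance at most $\sigma^2$. Agent $i$ knows its label, $\Nin_i$, $n$, $L$, $w$ and $\sigma$.
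\end{assumption}

All messages are $0$ or $1$. Time is divided into \emph{slots}, each made of several steps, and every agent repeats one bit throughout a slot. At the end of the slot, agent $i$ detects the logical OR of the bits of $\Nin_i$, with a small error probability (Lemma~\ref{lem:slot}). This is the beeping model of \cite{beep}. Agent $i$ stores $\pi^i$, which is a table or the symbol $\bot$. Two routines are built from slots.

\emph{Exchange.} The agents take turns in the order of their labels. Each sends a string of a prescribed length, one bit per slot, while the others send $0$. Every agent thus reads the strings of its in-neighbors.

\emph{Relay of a bit $b$ from $s$.} Agent $s$ sets $c_s=b$, and every other agent sets $c_i=0$. There are $n-1$ slots, indexed by $l=2,\dots,n$. In slot $l$, an agent $i$ holding a table sends $c_i$ if it is among the first $l-1$ agents of $\pi^i_s$, and sends $0$ otherwise. If $i=\pi^i_s(l)$, it replaces $c_i$ by the detected bit. An agent holding $\bot$ sends $c_i$ in every slot and always replaces $c_i$ by the detected bit. Strings are relayed bit by bit.

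Let $\mathcal Q_t$ project onto the cube $[-2^t,2^t]^d$ and round each coordinate to a nearest multiple of $2^{-t}$. Its values are coded by $(2t+2)d$ bits. A malformed vector is read as $0$, and a malformed table as $\bot$.

Algorithm~\ref{alg:relay} consists of a setup and of epochs $t=1,2,\dots$. Let $S_0$ and $S_t$ be their numbers of slots. These depend only on $n$, $d$ and $t$, and $S_t=O(t)$. Given $\eta\in(0,1)$, the slot lengths are chosen so that each detection fails with probability at most
\begin{equation}\label{eq:pt}
p_0=\frac{\eta}{2nS_0}\ \text{ in the setup},\quad
p_t=\frac{\eta\,16^{-t}}{nS_t}\ \text{ in epoch }t .
\end{equation}

\begin{algorithm}[t]
\caption{Gateway Relay}\label{alg:relay}
\begin{algorithmic}[1]
\State \textbf{Input:} a gateway mechanism $(M_G)$, a tolerance $\eta$, and a uniform binary key.
\State \textbf{Initialize:} $\pi^i=\bot$ and $\bx_i=0$ for all $i$. Agent $1$ sets $\bv_1=0$.
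\Statex \textbf{Setup.} Every string is added modulo $2$ to its own unused segment of the key before it is sent.
\State Run $n-1$ exchanges. Each agent sends the $n^2$-bit indicator of the arcs it knows, initially its incoming arcs, and merges what it receives.
\State If the graph $G'$ obtained by agent $1$ is in $\Cl$, it privately draws $\gamma\sim M_{G'}$ and sets $\pi^1$ by \eqref{eq:order}.
\State Run $n-1$ exchanges of the $\pi^i$. An agent holding $\bot$ adopts the first table it receives.
\For{$t=1,2,\dots$ (without encryption)}
\State \emph{Check:} exchange the $\pi^i$. Agent $i$ sets $\pi^i=\bot$ if an in-neighbor's string differs from its own, or if for some $s\ne i$ none of its in-neighbors precedes it in $\pi^i_s$.
\State Agent $1$ relays $\mathcal Q_t(\bv_t)$. Every agent $i$ takes the result as its estimate $\bx_i$.
\State Each agent $j$ in turn relays $\mathcal Q_t(\bx_j-\nabla f_j(\bx_j)/L)$. Agent $1$ sets $\bv_{t+1}$ to the mean of the $n$ results.
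\EndFor
\State \textbf{Output:} $\bx_{i,k}$, the value of $\bx_i$ at step $k$.
\end{algorithmic}
\end{algorithm}

\begin{remark}[Roles of the key and the check]\label{rem:key}
The key has $O(n^4\log n)$ bits and is used only in the setup. If one gateway map is valid for all of $\Cl$, its table can be stored in advance, and neither setup nor key is needed. The check turns the relay into ordinary flooding when a detection error corrupts the tables. Such an error can thus cost secrecy, but not exactness.
\end{remark}

\begin{remark}[Comparison with existing methods]
Unlike \cite{xirow,source}, Gateway Relay uses the received signal only to detect bits. It needs no eigenvector estimate, and the weights affect its broadcasts only through detection errors. Its ingredients (repetition, one-time pads and quantized gradient descent) are standard. Its purpose is to match Theorem~\ref{thm:gateway}, and we have not optimized its rate.
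\end{remark}

\section{Disclosure and Convergence Analysis}\label{sec:analysis}

\subsection{Proof Sketch and Notations}
Suppose that the eavesdropper cannot name a gateway of $U$. Then each $i\in U$ is interior in some graph that remains plausible, although that graph may change with $i$. We splice the behaviors of the agents in these different graphs into a single probability law $Q$, under which $U$ hears nothing from outside. Lemma~\ref{lem:splice} shows that $Q$ gives positive mass to the ambiguous transcripts. On these transcripts the agents still find the minimizer, which an agent outside $U$ can move to uncountably many places. A single law $Q$ can account for only countably many of them.

A \emph{configuration} $\omega$ is a graph in $\Cl$ together with a key value of positive probability. There are countably many, and an exact algorithm converges in probability in each. Let $P_\omega$ be the law of the observed transcript in configuration $\omega$. Fix a mixture $\Lambda$ of all the $P_\omega$ with positive coefficients, and densities $p_\omega=dP_\omega/d\Lambda$. The \emph{plausible} configurations for an observation $z$ are
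\[
\Omega(z)=\{\omega:p_\omega(z)>0\}.
\]
The true configuration is plausible a.s. For a finite set $S$ of configurations, the \emph{common part} $\nu_S$ is the measure with density $\min_{\omega\in S}p_\omega$ with respect to $\Lambda$. It is the largest measure below all $P_\omega$, $\omega\in S$. By its definition,
\begin{equation}\label{eq:null}
\nu_S=0\ \Longrightarrow\ S\not\subseteq\Omega(z)\ \text{ a.s. in every configuration}.
\end{equation}
We list the entries of a transcript by step, and within a step by label.

\subsection{Supporting Lemmas}
The first lemma is the familiar fact that public discussion keeps independent inputs conditionally independent; see, e.g., \cite{maurer}. We also record what the conditional laws depend on.

\begin{lemma}\label{lem:local}
Fix $\omega$, and let the pairs $\zeta_i=(f_i,\xi_i)$ be independent, where $f_i$ may be deterministic. There are kernels $q^\omega_{i,k}$ and $o^\omega_{i,k}$, determined by the algorithm, $\omega$ and the law of $\zeta_i$ alone, with the following property. Given all broadcasts before step $k$, the messages $m_{i,k}$, $i\in\V$, are independent with laws $q^\omega_{i,k}(\cdot|h_{i,k})$, and the estimates $\bx_{i,k}$, $i\in\V$, are independent with laws $o^\omega_{i,k}(\cdot|h_{i,k})$.

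If $i$ is interior to $U$ in $\omega$, then $q^\omega_{i,k}(\cdot|h_{i,k})$ is also a conditional law of $m_{i,k}$ given the earlier entries of $T^U$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The next inequality is related to the cut-and-paste property of the Hellinger distance in communication complexity \cite{bjks}. It applies to any number of laws and needs no product structure.

\begin{lemma}[Splicing]\label{lem:splice}
Let $m\ge2$. For $g=1,\dots,m$, let the law $P_g$ of a finite sequence $(z_t)$ be generated by kernels $P_{g,t}(dz_t|z_{<t})$. Choose an index $g(t)$ for each $t$, and let $Q$ be generated by the kernels $P_{g(t),t}$. If a measure $\nu$ satisfies $\nu\le P_g$ for all $g$, then every function $\psi$ with values in $[0,1]$ satisfies
\begin{equation}\label{eq:splice}
\Big(\int\psi\,d\nu\Big)^m\le\int\psi\,dQ .
\end{equation}
\end{lemma}
\begin{proof}
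See Appendix~\ref{app:splice}.
\end{proof}

When $\nu$ is a measure on infinite transcripts, we apply \eqref{eq:splice} to its image on the finitely many entries concerned.

\begin{lemma}\label{lem:slot}
Under Assumption~\ref{ass:chan}, for $p\in(0,1)$, a slot of $(\lfloor16\sigma^2/w^2\rfloor+1)\lceil8\ln(1/p)\rceil$ steps lets each agent $i$ detect the OR of the bits of $\Nin_i$ with error probability at most $p$, conditionally on the past.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:slot}.
\end{proof}

\subsection{Almost Sure Disclosure}
To \emph{tilt} $f_i$ by $\theta\in\R^d$ is to replace it by $f_i-\langle\theta,\cdot\rangle$. This preserves Assumption~\ref{ass:obj}. By \emph{generic} objectives we mean those in part b) below.

\begin{theorem}[Gateways are disclosed]\label{thm:gateway}
Let Assumptions~\ref{ass:net}--\ref{ass:rand} hold, let the algorithm be exact, and fix $f$.

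a) Let $U\subset\V$ be nonempty and let $s\notin U$. For all but countably many tilts of $f_s$, there is a function of $T^U$ that, under every $G\in\Cl$, is a.s. a gateway of $U$ in $G$.

b) For Lebesgue almost every tilt $(\theta_1,\dots,\theta_n)$ of $f$, there is a function of $T$ that, under every $G\in\Cl$, is a.s. a gateway map valid for $G$.

These functions may depend on the tilted objectives, but not on $G$ or on the value of $K$.
\end{theorem}

\begin{proof}
a) The case $|U|=1$ follows from strong connectivity, so let $m=|U|\ge2$. The observed transcript is $T^U$. A superscript $\theta$ indicates the tilt of $f_s$.

Fix a family $(\omega_i)_{i\in U}$ of configurations such that
\begin{equation}\label{eq:family}
i\text{ is interior to }U\text{ in }\omega_i\quad\text{for every }i\in U,
\end{equation}
and let $\nu^\theta$ be the common part of the laws $P^\theta_{\omega_i}$. Let $Q_k$ be the law on the first $k$ steps of $T^U$ in which each $m_{i,l}$ is drawn from $q^{\omega_i}_{i,l}(\cdot|h_{i,l})$, with $h_{i,l}$ formed according to the graph of $\omega_i$. By \eqref{eq:family} and Lemma~\ref{lem:local}, $Q_k$ is well defined and is a splice of the laws $P^\theta_{\omega_i}$ in the sense of Lemma~\ref{lem:splice}, for every $\theta$. Since $s\notin U$, \emph{the law $Q_k$ does not depend on $\theta$.}

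Take distinct tilts $\theta^1,\dots,\theta^N$. The minimizer for tilt $\theta$ solves $n\nabla F(\bx)=\theta$, so the $N$ minimizers are distinct. Surround them by disjoint open balls $B_1,\dots,B_N$. Fix $a\in U$ and set
\[
\psi_{j,k}=o^{\omega_a}_{a,k}(B_j\,|\,h_{a,k}).
\]
These are functions of the first $k$ steps of $T^U$. The kernel $o^{\omega_a}_{a,k}$ does not depend on the tilt, and $\sum_j\psi_{j,k}\le1$. Lemma~\ref{lem:splice} gives
\begin{equation}\label{eq:packing}
\sum_{j=1}^N\Big(\int\psi_{j,k}\,d\nu^{\theta^j}\Big)^m
\le\sum_{j=1}^N\int\psi_{j,k}\,dQ_k\le1 .
\end{equation}
Since $\nu^{\theta^j}\le P^{\theta^j}_{\omega_a}$, we also have
\begin{equation}\label{eq:miss}
0\le\|\nu^{\theta^j}\|-\int\psi_{j,k}\,d\nu^{\theta^j}
\le{\Pr}^{\theta^j}_{\omega_a}(\bx_{a,k}\notin B_j).
\end{equation}
The right side tends to zero by exactness. Hence $\sum_j\|\nu^{\theta^j}\|^m\le1$ for every finite set of tilts, and $\nu^\theta=0$ for all but countably many $\theta$.

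There are countably many families satisfying \eqref{eq:family}. Discard the exceptional tilts of all of them. For each remaining tilt, \eqref{eq:null} shows that a.s. $\Omega(T^U)$ contains no such family. Thus some $i\in U$ is a gateway of $U$ in every plausible configuration. Output the smallest such $i$, or an arbitrary member of $U$ on the null event that there is none. The true configuration is plausible a.s., so the output is correct a.s.

b) Fix $U$ and a family satisfying \eqref{eq:family}. Each $P_{\omega_i}$ is a kernel in the joint tilt, so its density with respect to the mean of these $m$ laws has a jointly measurable version \cite[Ch.~1]{kallenberg}. The set of joint tilts with a nonzero common part is therefore Borel. By the proof of a), its sections in the variable $\theta_s$ are countable for $s\notin U$, so it is Lebesgue null by Fubini's theorem. Outside the union of these countably many null sets, apply the rule of a) to every $U$.
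\end{proof}

We now withhold the objectives from the eavesdropper. The hypothesis of the next theorem holds for every exact algorithm when $\bx^*$ has no atoms. It also holds for inexact algorithms that agree on a random limit without atoms.

\begin{theorem}[Unknown objectives]\label{thm:unknown}
Let Assumptions~\ref{ass:net} and \ref{ass:rand} hold. Let $f_1,\dots,f_n$ be random, independent of each other and of $(K,\xi_1,\dots,\xi_n)$. Suppose that, under each $G\in\Cl$, all estimates $\bx_{i,k}$ converge in probability to a common random vector $X$ whose law has no atoms. Then there is a list $\Cl(T)\subseteq\Cl$, computed from $T$ and the law of $f$, such that the following hold a.s. under every $G\in\Cl$.

a) $G\in\Cl(T)$.

b) Let $U_1,U_2$ be disjoint, and suppose that in some listed graph both have an interior agent. Then at least one of the two sets has a member that is a gateway of it in every listed graph.
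\end{theorem}

\begin{proof}
Now $P_\omega$ is the law of $T$ averaged over $f$. Let $\Cl(T)$ consist of the graphs of the configurations in $\Omega(T)$. This gives a).

If b) fails for $U_1,U_2$, then $\Omega(T)$ contains the following configurations. There is $\omega_0$, in which some $a_1$ is interior to $U_1$ and some $a_2$ is interior to $U_2$. For each $c\in\{1,2\}$ and $i\in U_c$, there is $\omega_i$, in which $i$ is interior to $U_c$. By \eqref{eq:null} and countability, it suffices to show that any such $m=|U_1|+|U_2|+1$ configurations have common part $\nu=0$.

Generate a law $Q_k$ on the first $k$ steps of $T^{U_1\cup U_2}$ from the kernels $q^{\omega_i}_{i,l}$. It is a splice of the $m$ laws. A kernel of an agent in $U_c$ reads only entries of $U_c$, so $Q_k=Q_k^1\otimes Q_k^2$, where $Q_k^c$ is a law on the entries of $U_c$.

In configuration $\omega_0$ the law of $X$ still has no atoms. Fix $\beta\in(0,1)$. Partition $\R^d$ into grid cubes $B_j$ such that $\Pr_{\omega_0}(X\in B_j)\le\beta^2$ for all $j$ and $X$ a.s. avoids their boundaries. Every sufficiently fine grid has the first property, since otherwise tightness would produce an atom. A suitable shift gives the second. Set
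\[
\psi^c_j=o^{\omega_0}_{a_c,k}(B_j\,|\,h_{a_c,k}),\qquad
u^c_j=\int\psi^c_j\,dQ^c_k ,
\]
so that $\sum_ju^c_j=1$. Let $J=\{j:u^1_j\le\beta\}$ and $\psi=\sum_{j\in J}\psi^1_j\psi^2_j$. Then $0\le\psi\le1$ and
\[
\int\psi\,dQ_k=\sum_{j\in J}u^1_ju^2_j\le\beta .
\]

By Lemma~\ref{lem:local}, $\int\psi\,dP_{\omega_0}$ is the probability that $\bx_{a_1,k}$ and $\bx_{a_2,k}$ lie in the same cube and that its index is in $J$. With probability tending to one, both lie in the cube of $X$. At most $1/\beta$ indices are outside the deterministic set $J$, and their cubes contain $X$ with probability at most $\beta$. Thus $\int(1-\psi)\,dP_{\omega_0}\le\beta+o(1)$ as $k\to\infty$. Since $\nu\le P_{\omega_0}$, Lemma~\ref{lem:splice} yields
\[
\|\nu\|\le\int\psi\,d\nu+\beta+o(1)\le\beta^{1/m}+\beta+o(1).
\]
Let $k\to\infty$ and then $\beta\to0$.
\end{proof}

\begin{remark}[Role of the hypotheses]
Exceptional objectives in Theorem~\ref{thm:gateway} can exist. The agents may agree on a default instance and remain silent unless someone holding a different objective floods an alarm.

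Knowledge of the objectives also matters. Let three agents $s,a,b$ average independent standard Gaussian numbers. Everyone hears $a$ and $b$, while $s$ is heard only by $a$ in one graph and only by $b$ in the other. First $s$ sends its number. Then its listener sends that number plus its own, and the remaining agent sends its own. All agents learn the sum. Both transcript laws have positive densities, so the gateway of $\{a,b\}$ cannot be named without error. This is why Theorem~\ref{thm:unknown} involves two sets.

Finally, an infinite one-time pad would hide everything. It is excluded by the countability of $K$.
\end{remark}

\subsection{Convergence and Secrecy of Gateway Relay}
\begin{theorem}[Gateways suffice]\label{thm:alg}
Let Assumptions~\ref{ass:net}, \ref{ass:obj} and \ref{ass:chan} hold. For every gateway mechanism $(M_G)$ and $\eta\in(0,1)$, Algorithm~\ref{alg:relay} has the following properties.

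a) $\bx_{i,k}\to\bx^*$ a.s., and $\E\|\bx_{i,k}-\bx^*\|^2\le C\exp(-ck^{1/3})$ for constants $C,c>0$ independent of $k$.

b) For each $f$ there is a kernel $\Sigma_f$ from gateway maps to transcripts, independent of $G$, $W$ and the noise laws, such that the law of $T$ is within total variation distance $\eta$ of $\sum_\gamma M_G(\gamma)\Sigma_f(\cdot|\gamma)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:slot} and \eqref{eq:pt}, the setup contains a detection error with probability at most $\eta/2$, and epoch $t$ with probability at most $\eta16^{-t}$. Epoch $t$ lasts $O(t^2)$ steps.

Consider a relay of $b$ from $s$ without detection errors. Suppose that all agents hold the same valid table $\pi$. By induction, in slot $l$ the first $l-1$ agents of $\pi_s$ send $b$ and all others send $0$. Agent $\pi_s(l)$ hears one of the former and detects $b$. If instead all agents hold $\bot$, the relay is $n-1$ rounds of flooding. In both cases every agent obtains $b$.

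a) Call epoch $t\ge n$ \emph{good} if epochs $t-n+1,\dots,t$ contain no detection error. This fails with probability $O(16^{-t})$. If the agents enter these $n$ epochs with a common valid table, they keep it. Otherwise some agent holds $\bot$ after the first check. Indeed, by strong connectivity, unequal strings differ across some arc, and a common invalid table is rejected by some agent. The next $n-1$ checks spread $\bot$ to everyone. So all relays of a good epoch are correct.

Let $\bu_j=\bx^*-\nabla f_j(\bx^*)/L$. The mean of the $\bu_j$ is $\bx^*$. Take $t$ so large that $[-2^t,2^t]^d$ contains all the $\bu_j$, and hence $\bx^*$. For $\bu$ in this cube and any $\bx$,
\[
\|\mathcal Q_t(\bx)-\bu\|\le\|\bx-\bu\|+\sqrt d\,2^{-t}.
\]
The map $\bx\mapsto\bx-\nabla f_j(\bx)/L$ is $(1-\mu/L)$-Lipschitz. In a good epoch we therefore have
\begin{align*}
\|\bx_j-\bx^*\|&\le\|\bv_t-\bx^*\|+\sqrt d\,2^{-t},\\
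\|\bv_{t+1}-\bx^*\|&\le(1-\mu/L)\|\bv_t-\bx^*\|+2\sqrt d\,2^{-t}.
\end{align*}
In any epoch both left sides are at most $2\sqrt d\,2^t$. With $a_t=(\E\|\bv_t-\bx^*\|^2)^{1/2}$, Minkowski's inequality gives
\[
a_{t+1}\le(1-\mu/L)a_t+O(2^{-t}).
\]
Likewise, the estimates of epoch $t$ have root-mean-square error at most $a_t+O(2^{-t})$. These errors decay geometrically in $t$. Their squares are summable, which gives a.s. convergence. At least a constant multiple of $k^{1/3}$ epochs are completed by a large step $k$, which gives the rate.

b) Couple the run with an ideal run that uses the same key and private randomness, but in which every detection is correct. They coincide with probability at least $1-\eta/2-\eta/15>1-\eta$. In the ideal run, agent $1$ learns $G$ and draws $\gamma\sim M_G$, and all agents receive its table. The plaintexts of the setup are functions of $(G,\gamma)$, so the encrypted strings are uniform and independent of $\gamma$. By the description of the relay above, all later broadcasts are a fixed function of $\gamma$ and $f$. The slot lengths depend only on $n,d,w,\sigma,\eta$. Let $\Sigma_f$ generate the uniform strings and append this function.
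\end{proof}

Theorem~\ref{thm:gateway}b) says that, for generic objectives, the output of some gateway mechanism can be computed from the transcript of any exact algorithm. Theorem~\ref{thm:alg}b) says that the transcript of some exact algorithm can be simulated from the output of any gateway mechanism. Up to the tolerance $\eta$, the two therefore offer the same guarantees under every notion of graph privacy that is required for each $f$ and is preserved by post-processing. The simplest consequence is a dichotomy.

\begin{corollary}[Which classes can be hidden]\label{cor:dichotomy}
Let Assumptions~\ref{ass:net}--\ref{ass:rand} hold.

a) Suppose that one gateway map is valid for all of $\Cl$. Under Assumption~\ref{ass:chan}, for each $\eta\in(0,1)$ there is a keyless exact algorithm whose transcript laws, for fixed $f$ and any two admissible pairs $(G,W)$, are within total variation distance $\eta$.

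b) Otherwise, for every exact algorithm and generic known objectives, the eavesdropper a.s. names a member of $\Cl$ that is not the true graph. If $|\Cl|=2$, the two transcript laws are mutually singular.
\end{corollary}
\begin{proof}
For a), store the common table as in Remark~\ref{rem:key}. The ideal transcript is then one fixed sequence, which has probability at least $1-\eta$ for every $(G,W)$. For b), name a graph for which the map of Theorem~\ref{thm:gateway}b) is invalid.
\end{proof}

\subsection{Disclosure Rate}
We next relate the eavesdropper's error at a finite step to the agents' error at that step. Suppose that no agent is a gateway of a nonempty set $U$ in both $G$ and $G'$. Fix $s\notin U$ and $f$. For $\bu\in[0,1]^d$, tilt $f_s$ by $n\nabla F(\bu)$, so that the minimizer is $\bu$. Define
\[
e_k=\max_i\int_{[0,1]^d}\E^{\bu}_G\|\bx_{i,k}-\bu\|^2\,d\bu .
\]
Let $R_k(\bu)$ be the least sum of the two error probabilities in testing $G$ against $G'$, given the objectives and the first $k$ steps of $T^U$.

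\begin{theorem}[Optimal disclosure exponent]\label{thm:rate}
In this setting, under Assumptions~\ref{ass:net}--\ref{ass:rand}, every keyless algorithm, exact or not, satisfies
\begin{equation}\label{eq:rate}
\int_{[0,1]^d}R_k(\bu)\,d\bu\le17\,e_k^{\,d/(d+4)}\quad\text{for all }k .
\end{equation}
For the two directed triangles, no bound of this form holds with a larger exponent, whatever the constant.
\end{theorem}

\begin{proof}
The number $R_k(\bu)$ is the mass of the common part $\nu^{\bu}$ of the two laws of the first $k$ steps of $T^U$. Every member of $U$ is interior in $G$ or in $G'$. As in Theorem~\ref{thm:gateway}, we can therefore splice these $m=2$ laws into one that does not depend on $\bu$. Choose $a\in U$ interior in $G$; any gateway of $U$ in $G'$ will do.

Take a grid of $N^d$ points $\bu\in[0,1)^d$ with spacing $1/N$. Use the open balls of radius $1/(2N)$ around them to define $\psi_{\bu}$ as before. By \eqref{eq:packing} and the Cauchy--Schwarz inequality, the mean of $\int\psi_{\bu}\,d\nu^{\bu}$ over the grid is at most $N^{-d/2}$. By \eqref{eq:miss} and Markov's inequality,
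\[
R_k(\bu)\le\int\psi_{\bu}\,d\nu^{\bu}+4N^2\,\E^{\bu}_G\|\bx_{a,k}-\bu\|^2 .
\]
Averaging over the grid and its shifts gives $\int R_k\le N^{-d/2}+4N^2e_k$. For $0<e_k\le1$, the choice $N=\lceil e_k^{-2/(d+4)}\rceil$ proves \eqref{eq:rate}. For $e_k=0$ let $N\to\infty$, and for $e_k>1$ the bound is trivial.

For optimality, take $1\to2\to3\to1$ and its reverse, with $s=1$ and $U=\{2,3\}$. Fix $N\ge2$ and divide $[0,1]^d$ into cells of side $N^{-2}$. Index them by pairs $(\alpha,\beta)\in\{1,\dots,N^d\}^2$. At step $0$, agent $1$ sends $\bu$. At step $1$, agent $2$ announces $\alpha$ and agent $3$ announces $\beta$ for the cell of $\bu$. The one that hears agent $1$ is truthful, and the other guesses uniformly. At step $2$, agent $1$, who hears the guesser, says whether the guess was right. At step $3$, the truthful agent sends $\bu$ if the guess was wrong. All other messages are blank.

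If the guess was wrong, everyone now knows $\bu$. If it was right, the guesser knows the cell and outputs its center. The latter event has probability $N^{-d}$ and produces the same transcript in both graphs. Hence $R_4\ge N^{-d}$ and $e_4\le dN^{-d-4}$. Let $N\to\infty$.
\end{proof}

\section{Examples}\label{sec:examples}
Since the disclosure results concern all algorithms, we illustrate them by exact calculations in place of simulations.

\subsection{Directed Rings}
\begin{corollary}\label{cor:ring}
Let $\Cl$ consist of the $(n-1)!$ directed rings on $\V$. Under the hypotheses of Theorem~\ref{thm:gateway}b), the eavesdropper identifies the ring a.s. Under those of Theorem~\ref{thm:unknown}, its list a.s. contains the true ring and has at most $2\cdot3^{n-3}$ members.
\end{corollary}

\begin{proof}
In a table valid for a ring, $\pi_1$ must follow the ring. This proves the first claim.

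For the second, let $D$ be the union of the listed rings. Suppose that $D$ has vertex-disjoint directed cycles $C_1,C_2$. Fix one listed ring. Put an agent in $U_c$ if, walking backward from it along this ring, the first vertex met in $C_1\cup C_2$ (possibly the agent itself) lies in $C_c$. This partitions $\V$. Every member of $U_c$ has its predecessor in $U_c$ in some listed ring, so neither set has a gateway common to the list. By Theorem~\ref{thm:unknown}b), no listed ring has both an arc inside $U_1$ and an arc inside $U_2$.

A ring crosses the partition equally often in the two directions. Its number of arcs inside $U_1$ minus its number inside $U_2$ is therefore $|U_1|-|U_2|$. A listed ring containing an arc of $C_1$ shows that this difference is positive. One containing an arc of $C_2$ shows that it is negative, a contradiction.

McCuaig \cite{mccuaig} proved that a digraph without two vertex-disjoint directed cycles has a set of at most three vertices meeting all its directed cycles. Choose such a set $Y$ with $|Y|=3$, and a topological order of $D-Y$. Between consecutive members of $Y$, each listed ring follows this order. It is thus determined by its cyclic order on $Y$ and by the last member of $Y$ preceding each other agent. There are at most $2\cdot3^{n-3}$ possibilities.
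\end{proof}

\subsection{Edge Differential Privacy}
A \emph{link} is an arc or, in a class of two-way graphs, a pair of opposite arcs. An algorithm is \emph{$(\varepsilon,\delta)$-private} on $\Cl$ if
\[
{\Pr}_G(T\in E)\le e^{\varepsilon}\,{\Pr}_{G'}(T\in E)+\delta
\]
for all $f$, all events $E$, and all $G,G'\in\Cl$ differing in one link. Let $\delta^*(\Cl)$ be the infimum of those $\delta$ for which some exact algorithm is $(\varepsilon,\delta)$-private with a finite $\varepsilon$. Here $\varepsilon$ may be large and may depend on $\Cl$. Call a link $e$ of $G$ \emph{removable} if $G-e\in\Cl$.

\begin{corollary}\label{cor:dp}
Under Assumptions~\ref{ass:net}--\ref{ass:rand},
\begin{equation}\label{eq:dp}
\delta^*(\Cl)=\max_{G\in\Cl}\,\min_{M}\,\max_{e}\,
M\{\gamma\text{ is invalid for }G-e\}.
\end{equation}
Here $M$ ranges over distributions on maps valid for $G$, $e$ ranges over removable links, and an empty maximum is zero. Let $\lambda\ge1$ be an integer.

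a) For the two-way $\lambda$-edge-connected graphs on $n$ agents, the supremum of $\delta^*$ over $n$ equals $2/(\lambda+1)$.

b) For the $\lambda$-arc-connected digraphs on $n\ge\lambda+3$ agents, $1/(\lambda+1)\le\delta^*\le2/(\lambda+1)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

For instance, on the class of all strongly connected digraphs with $n\ge4$, no exact algorithm is $(\varepsilon,\delta)$-private with $\delta<1/2$, however large $\varepsilon$ is.

\section{Conclusion}\label{sec:conclusion}
We determined what exact distributed optimization on a fixed directed graph must disclose to an unbounded eavesdropper who knows the objectives and hears the broadcasts as sent. For generic objectives, a gateway of every nonempty proper set is disclosed a.s., regardless of injected noise or a discrete key. Gateway Relay discloses nothing further about the network, up to an arbitrarily small tolerance. With unknown independent objectives we proved a weaker disclosure, and we do not know whether it is tight. Our lower bounds also do not cover an eavesdropper with limited computation or with its own independent receiver noise. In the latter case the agents may be able to generate fresh secret key \cite{maurer}, and deciding when they can do so on one-way links without exposing those links is an open problem.

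\appendices

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}
Let $T_k$ denote all broadcasts before step $k$. We construct kernels $\rho_{i,k}$ such that the conditional law of $(\zeta_1,\dots,\zeta_n)$ given $T_k$ is $\bigotimes_i\rho_{i,k}(\cdot|h_{i,k})$. Let $\rho_{i,0}$ be the law of $\zeta_i$.

Suppose that the claim holds at step $k$. With $\omega$ fixed, $m_{i,k}$ and $\bx_{i,k}$ are functions of $(\zeta_i,h_{i,k})$. Let $q^\omega_{i,k}(\cdot|h)$ and $o^\omega_{i,k}(\cdot|h)$ be the images of $\rho_{i,k}(\cdot|h)$ under these functions. The independence statements at step $k$ follow. Disintegrate the joint law of $(m_{i,k},\zeta_i)$ under $\rho_{i,k}(\cdot|h)$ as
\[
q^\omega_{i,k}(dm\,|\,h)\,\rho'_{i,k}(d\zeta\,|\,h,m).
\]
On standard Borel spaces, $\rho'_{i,k}$ can be chosen jointly measurable \cite[Ch.~1]{kallenberg}. Given $T_k$, the pairs $(m_{i,k},\zeta_i)$ are independent. Conditioning also on all messages of step $k$ therefore gives the law $\bigotimes_i\rho'_{i,k}(\cdot|h_{i,k},m_{i,k})$. Since $i\in\Nin_i$, the pair $(h_{i,k},m_{i,k})$ is part of $h_{i,k+1}$, and this defines $\rho_{i,k+1}$. The construction for agent $i$ uses only its own maps, $\omega$ and the law of $\zeta_i$.

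By conditional independence, $q^\omega_{i,k}(\cdot|h_{i,k})$ is the law of $m_{i,k}$ given $T_k$ and all other messages of step $k$. If $\Nin_i\subseteq U$, it is a function of the earlier entries of $T^U$. The last statement follows from the tower property. \hfill$\square$

\section{Proof of Lemma~\ref{lem:splice}}\label{app:splice}
Let $\Lambda_t=\frac1m\sum_gP_{g,t}$, and let $\Lambda$ be the law generated by these kernels. Choose jointly measurable densities $p_{g,t}(z_t|z_{<t})$ of $P_{g,t}$ with respect to $\Lambda_t$ \cite[Ch.~1]{kallenberg}. With respect to $\Lambda$, the laws $P_g$ and $Q$ have densities $p_g=\prod_tp_{g,t}$ and $q=\prod_tp_{g(t),t}$. Put
\[
r_t=\Big(\prod_{g\ne g(t)}p_{g,t}\Big)^{1/(m-1)},\qquad r=\prod_tr_t .
\]
The arithmetic--geometric mean inequality gives $\int r_t\,\Lambda_t(dz_t|z_{<t})\le1$ for every past. Integrating the entries in reverse order gives $\int r\,d\Lambda\le1$. Moreover $\prod_gp_g=q\,r^{m-1}$, so
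\[
\frac{d\nu}{d\Lambda}\le\min_gp_g\le q^{1/m}r^{(m-1)/m}.
\]
H\"older's inequality now yields $\int\psi\,d\nu\le(\int\psi^mq\,d\Lambda)^{1/m}$. Since $\psi^m\le\psi$, this proves \eqref{eq:splice}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:slot}}\label{app:slot}
The noiseless received value is $0$ if the OR is $0$, and at least $w$ otherwise. Split the slot into $N=\lceil8\ln(1/p)\rceil$ groups of $b=\lfloor16\sigma^2/w^2\rfloor+1$ steps. A group votes $1$ if its mean received value exceeds $w/2$. Given the past, the votes are independent. By Chebyshev's inequality, each is wrong with probability at most $4\sigma^2/(bw^2)\le1/4$. By Hoeffding's inequality, at least half are wrong with probability at most $e^{-N/8}\le p$. The agent takes the majority. \hfill$\square$

\section{Proof of Corollary~\ref{cor:dp}}\label{app:dp}
\textbf{Step 1: Formula \eqref{eq:dp}.} Write $\Delta$ for its right side. Given an exact $(\varepsilon,\delta)$-private algorithm, take generic objectives and let $M_G$ be the law of the map in Theorem~\ref{thm:gateway}b). For removable $e$, the event that this map is invalid for $G-e$ has probability zero under $G-e$. It therefore has probability at most $\delta$ under $G$, and $\delta\ge\Delta$.

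Conversely, let $N$ be the number of gateway maps and let $\beta\in(0,1)$. For each $G$, let $M_G$ follow a minimizer in \eqref{eq:dp} with probability $1-\beta$, and be uniform on the valid maps otherwise. Every map valid for $G-e$ is valid for $G$, so it has probability at least $\beta/N$ under both $M_G$ and $M_{G-e}$. The other maps have total mass at most $\Delta+\beta$ under $M_G$, and zero under $M_{G-e}$. The mechanism is thus $(\varepsilon,\Delta+\beta)$-private with $\varepsilon=\ln(N/\beta)$. By Theorem~\ref{thm:alg}, Gateway Relay is $(\varepsilon,\Delta+\beta+(1+e^\varepsilon)\eta)$-private. Choose $\beta$ and then $\eta$ small.

\textbf{Step 2: Upper bounds in a) and b).} Edmonds' theorem \cite{edmonds} states that a directed multigraph has $r$ arc-disjoint spanning out-trees with a given root if every nonempty vertex set avoiding the root is entered by at least $r$ arcs. Double the arcs of all nonremovable links of $G$. A cut with exactly $\lambda$ arcs in one direction has all these arcs doubled, so every nonempty proper set is now entered by at least $\lambda+1$ arcs. We obtain $\lambda+1$ arc-disjoint spanning out-trees rooted at agent $1$ and, by reversal, $\lambda+1$ arc-disjoint spanning in-trees with the same root.

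In a), choose one out-tree uniformly and let $H$ consist of its links in both directions. In b), let $H$ be the union of one uniformly chosen tree of each kind. In both cases $H$ is a strongly connected spanning subgraph of $G$, and it contains a given removable link $e$ with probability at most $2/(\lambda+1)$. Output a map valid for $H$. It is valid for $G$, and also for $G-e$ when $e\notin H$.

\textbf{Step 3: Lower bound in a).} For $g\ge3$, take a $(\lambda+1)$-regular, $(\lambda+1)$-edge-connected graph $G$ of girth at least $g$. For $\lambda=1$, a long cycle will do. For $\lambda\ge2$, a large random $(\lambda+1)$-regular graph is $(\lambda+1)$-connected with probability tending to one, and has girth at least $g$ with probability bounded away from zero \cite{bollobas}. All links of $G$ are removable.

Given a valid $\gamma$, call $e$ \emph{critical} if $\gamma$ is invalid for $G-e$. Suppose that the spanning subgraph of critical links has a component $S$ with $|S|\le g-2$. Then $S\ne\V$. The agent $\gamma(\V\setminus S)$ has a neighbor in $S$, and only one, since two would close a cycle of length at most $g-1$. The link to that neighbor is critical and leaves $S$, a contradiction. All components thus have at least $g-1$ vertices, so at least $n-n/(g-1)$ of the $(\lambda+1)n/2$ links are critical. Averaging over $\gamma\sim M$ and over the links gives
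\[
\delta^*\ge\frac{2}{\lambda+1}\Big(1-\frac1{g-1}\Big).
\]
Let $g\to\infty$.

\textbf{Step 4: Lower bound in b).} In the complete digraph, delete all but $\lambda+1$ of the arcs leaving one agent $s$. Every nonempty proper set $S\ne\{s\}$ is left by at least $|S\setminus\{s\}|\,|\V\setminus S|\ge n-2\ge\lambda+1$ arcs. Hence all arcs of this graph $G$ are removable. For a valid $\gamma$, the agent $\gamma(\V\setminus\{s\})$ is one of the $\lambda+1$ out-neighbors of $s$. Under any $M$, it equals some fixed $j$ with probability at least $1/(\lambda+1)$. On that event $\gamma$ is invalid once the arc $s\to j$ is removed. \hfill$\square$

\end{document}
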